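# Timely-Throughput Beyond the Second-Order Formula: Heavy-Traffic Outage and a Tight log^{3/2} N Gap for Independent ON-OFF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order framework of Guo, Nakhleh, Hou, Kompella and Kam predicts the outage rate of live video streams from temporal variances. This paper determines how closely any policy can approach that prediction. We consider N clients with independent finite-state Markov ON-OFF channels, feasible rates that exhaust the total capacity, and deadlines that grow in fixed proportions. We find the exact leading term of the minimum total outage rate, and give a causal policy that matches a clairvoyant scheduler to leading order. The second-order formula, applied to the worst band of clients between two tight capacity constraints, underestimates this term by a factor of at most O(log^{3/2} N). An example with identical streams shows that this factor is tight. In that example, every policy that gives each client exactly its mean rate misses the prediction by a factor Ω(N). Both losses persist in nearby networks that are interior in the sense of Guo et al., where the second applies to their variance-weighted-deficit policy. How near these networks must be depends on N and on the deadline.

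## I. Introduction

Sharing an access point should make live video more reliable. When one client falls behind, another that is ahead can give up slots, so their playback buffers act as one large buffer. Fading works against this, because a slot can only go to a client whose channel is ON.

Guo et al. [1] quantify the benefit through the means and temporal variances of the delivery processes. Their variance-weighted-deficit (VWD) policy divides the standard deviation of the channel among the clients in any desired proportions. Combined with an approximation from [2], this predicts the outage rate of a fully pooled buffer. Their achievability theorem requires every proper subset of clients to have spare capacity, but the prediction does not depend on how much. This raises a question: how much pooling survives when the spare capacity disappears?

We answer it for independent Markov channels, feasible rates in heavy traffic, and proportionally growing deadlines. Without spare capacity, the clients split into ordered bands, and slots can be passed between bands in one direction only. The minimum total outage rate is then governed by a Brownian optimal-path constant, which a causal policy attains.

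This one-way pooling loses at most a factor O(log^{3/2} N) against the second-order formula for the worst band. The factor cannot be improved, and its exponent comes from planar matching [4], [5]. In our example, reaching it requires giving up the exact mean rates. Policies that keep them lose a factor of order at least N.

Section II gives the model. Section III presents the example and defines the Brownian constant. Sections IV and V prove matching outer and inner bounds. Section VI compares the optimum with the second-order formula, and Section VII shows that the comparison is tight. Section VIII discusses related work, and Section IX concludes.

## II. System Model for Live Video Streaming

An access point (AP) serves clients $[N]=\{1,\dots,N\}$ in slots $t=1,2,\dots$. Let $X_n(t)$ indicate that the channel of client $n$ is ON. Each $X_n$ is a function of a stationary, irreducible, aperiodic finite Markov chain. The chains are independent, and $0<P(X_n(t)=1)<1$. For $X_S:=\max_{n\in S}X_n$, define

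$$m_S:=E[X_S(1)],\qquad v_S^2:=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t=1}^TX_S(t),$$

with $m_\emptyset=v_\emptyset=0$. For a vector $z$, write $z(S)=\sum_{n\in S}z_n$.

Client $n$ generates packet $i=0,1,\dots$ at time $iw_n$. The *window* of this packet consists of the slots $t$ with $iw_n<t\le(i+\ell_n)w_n$. A packet not delivered in its window is dropped. We assume that the rates $\mu_n=1/w_n$ are feasible and in heavy traffic:

$$\mu(S)\le m_S\ \text{ for all }S,\qquad \mu([N])=m_{[N]}.\tag{1}$$

We set $\ell_n=b_nL$ with fixed $b_n>0$ and let $L\to\infty$. If $s$ consecutive slots contain $\nu$ whole windows of client $n$, then

$$\nu\ge\mu_ns-\ell_n-1,\qquad\text{and}\qquad \nu\le\mu_ns-\ell_n+2\ \text{ if }\nu>0.\tag{2}$$

The AP gives each slot to at most one ON client, and $Z_n(t)$ indicates that it chooses $n$. It sends that client's earliest-deadline packet, or a dummy packet if there is none. For a given assignment of slots, this maximizes the number of deliveries among the packets due by any given time [3]. In particular, reassigning one slot changes the total number of drops by at most one.

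The *total outage rate* of a policy is

$$\mathrm{Out}:=\limsup_{T\to\infty}\frac1T E[\text{number of packets dropped by time }T].$$

Total timely-throughput is $\mu([N])-\mathrm{Out}$. Let $\mathrm{Out}^*$ be the infimum over causal policies, which see the current and past channels. Let $\mathrm{Out}^\circ\le\mathrm{Out}^*$ be the infimum over clairvoyant policies, which also see the future.

The framework of [1] minimizes $\sum_n\sigma_n^2/(2\ell_n)$ subject to $\sum_n\sigma_n\ge v_{[N]}$. By Cauchy–Schwarz, it predicts

$$\mathrm{Out}^{\rm SO}=\frac{v_{[N]}^2}{2\ell([N])}.\tag{3}$$

We use two standard Gaussian facts [9].

- *Sudakov–Fernique.* If Gaussian vectors $Y,Y'$ have equal means and $\operatorname{Var}(Y_i-Y_j)\le\operatorname{Var}(Y'_i-Y'_j)$ for all $i,j$, then $E\max_iY_i\le E\max_iY'_i$.
- *Concentration.* If $Y$ is an integrable supremum of countably many jointly Gaussian variables with variances at most $\sigma^2$, then $P(Y-EY>u)\le e^{-u^2/(2\sigma^2)}$ for $u>0$.

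## III. A Motivating Example and Its Second-Order Model

### A. The Staircase Network

Let $w_n=2N$ and $\ell_n=L$ for all $n$. Let the channels be i.i.d. over time, with ON probabilities

$$q_n=\frac1{2N-n+1}.$$

These differ by less than a factor of two. The product $\prod_{n\le k}(1-q_n)$ telescopes, so $m_{[k]}=k/(2N)=\mu([k])$. Since $q_n$ increases with $n$, (1) holds. The prediction is $\mathrm{Out}^{\rm SO}=1/(8NL)$.

For $0\le\delta<1$, the *$\delta$-staircase* has OFF probabilities $(1-q_n)^{1-\delta}2^{-\delta/N}$ instead. It has the same $m_{[N]}$, $v_{[N]}$ and prediction. Since $2^{-x}<1-x/2$ on $(0,1)$, for $\delta>0$ it satisfies $\mu(S)<m_S$ for every nonempty proper subset $S$. The achievability theorem of [1] therefore applies to it.

### B. The Second-Order Model of Bands

Return to a general network, and call $S$ *tight* if $\mu(S)=m_S$.

**Lemma 1.** *The tight sets form a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_K=[N]$. For $j<k$, the temporal variance of $X_{S_k}-X_{S_j}$ is*

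$$v_{jk}^2=v_{S_k}^2+v_{S_j}^2-2\,\frac{1-m_{S_k}}{1-m_{S_j}}\,v_{S_j}^2.$$

*Proof.* By independence,

$$m_S+m_{S'}-m_{S\cup S'}-m_{S\cap S'}=(1-m_{S\cap S'})\,m_{S\setminus S'}\,m_{S'\setminus S}.$$

This is positive for incomparable sets. By (1), it is nonpositive for tight sets, so tight sets are comparable. For $S\subset S'$, independence also gives

$$\operatorname{Cov}(X_S(s),X_{S'}(t))=\frac{1-m_{S'}}{1-m_S}\operatorname{Cov}(X_S(s),X_S(t)).$$

Summing over $s$ and $t$ proves the formula. ∎

We call $S_k\setminus S_j$ a *band*. Put $x_k=b(S_k)$. Applying (3) to each band and taking the largest value gives $\Gamma/L$, where

$$\Gamma:=\max_{j<k}\frac{v_{jk}^2}{2(x_k-x_j)}.$$

### C. The Brownian Constant

A *system* is a list of cells $(B_k,a_k)$, $1\le k\le K$. Here $B$ is a driftless Brownian motion with arbitrary covariance, and $a_k>0$ is the *length* of cell $k$. Null cells $(0,0)$ may be inserted or deleted freely. Write $W_k=\sum_{j\le k}B_j$ and $x_k=\sum_{j\le k}a_j$.

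**Definition 1.** A *path* is a step function $h:\mathbb R\to\{0,\dots,K\}$ that vanishes outside $(0,T]$. Its *gain* $G(h)=\int_0^TdW_{h(t)}(t)$ adds up the increments of $W_k$ over the intervals where $h=k$. Its *cost* is half the total variation of $x_{h(t)}$. Define

$$\Phi_T(B,a):=\sup_h\{G(h)-\operatorname{cost}(h)\},\qquad \Lambda(B,a):=\lim_{T\to\infty}\frac{E\Phi_T(B,a)}T.$$

We call $\Lambda$ the *rate* of the system.

Equivalently, each maximal interval on which $h\ge k$ earns the increment of $B_k$ and costs $a_k$. By continuity, countably many paths suffice in the supremum.

The system of a network has $a_k=b(S_k\setminus S_{k-1})$ and $\operatorname{Var}(W_k(1)-W_j(1))=v_{jk}^2$. We denote its rate by $\Lambda^*$.

**Lemma 2.**

- *(a) One cell with variance $v^2$ and length $a$ has $\Lambda=v^2/(2a)$ and $\|\Phi_T\|_2\le v^2T/(2a)+v\sqrt T$.*
- *(b) The rate exists, and $T\Lambda-x_K\le E\Phi_T\le T\Lambda$.*
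- *(c) $\Phi_T$ and $\Lambda$ are subadditive in $(B,a)$ and nonincreasing in $a$. Also, $\Lambda(\alpha B,\beta a)=\alpha^2\Lambda(B,a)/\beta$.*
- *(d) Increasing the variances of the differences $W_k-W_j$ does not decrease $\Lambda$.*
- *(e) Splitting a cell into proportional parts $(\phi_iB_k,\phi_ia_k)$, with $\phi_i\ge0$ and $\sum_i\phi_i=1$, does not change $\Lambda$.*

*Proof.* (a) Let $Y=B+R^--R^+$ be $B$ reflected in $[0,a]$ and started at $0$. Every increment of $B$ is at most $a$ plus the increment of $R^+$. Equality holds on each interval that starts at a last visit to $0$ before reaching $a$ and ends at the last visit to $a$ before the next return to $0$ or time $T$. These intervals contain all the growth of $R^+$, so $\Phi_T=R^+(T)$. Both claims follow from Itô's formula,

$$2aR^+(T)=v^2T+2\int_0^TY\,dB-Y(T)^2.$$

(b) Gain is linear in $B$ and cost is linear in $a$, so $\Phi_T$ is subadditive. It is therefore integrable by (a). Joining two paths does not increase the cost, and cutting a path in two adds at most $x_K$. Thus $E\Phi_T$ is superadditive in $T$, while $E\Phi_T+x_K$ is subadditive.

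(c) This follows from the same linearity and Brownian scaling.

(d) Apply Sudakov–Fernique to finite families of paths.

(e) Draw one uniform $U\in(0,1)$. Whenever the path is a fraction $\psi$ of the way through the split cell, move it to the top of that cell if $\psi\ge U$, and to the bottom otherwise. Both gain and cost are preserved on average over $U$. ∎

## IV. An Outer Bound on Timely-Throughput

A path chooses a tight set for each slot, and this choice certifies a number of unavoidable drops.

**Theorem 1.** *In the model of Section II, $\liminf_{L\to\infty}L\cdot\mathrm{Out}^\circ\ge\Lambda^*$.*

*Proof.* Fix $T$ and a finite family $\mathcal H$ of paths that includes the zero path. Stretch each $h\in\mathcal H$ in time by $L^2$, rounding its jump times down, and call the result $\tilde h$. Mark a packet of client $n$ if $n\in S_{\tilde h(t)}$ throughout its window.

By (2) and tightness, at least $\sum_tm_{S_{\tilde h(t)}}-L\operatorname{cost}(h)-O(1)$ packets are marked. A marked packet can be delivered only in a slot with $X_{S_{\tilde h(t)}}(t)=1$. Hence every schedule drops at least

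$$\sum_t\big(m_{S_{\tilde h(t)}}-X_{S_{\tilde h(t)}}(t)\big)-L\operatorname{cost}(h)-O(1)$$

packets in the first $\lfloor L^2T\rfloor$ slots.

After division by $L$, these quantities converge jointly in law to $G(h)-\operatorname{cost}(h)$, by the functional central limit theorem for Markov chains. By stationarity, the same bound applies to each later block of $\lfloor L^2T\rfloor$ slots. Fatou's lemma gives

$$\liminf_{L\to\infty} L\cdot\mathrm{Out}^\circ\ge \frac1TE\max_{h\in\mathcal H}\{G(h)-\operatorname{cost}(h)\}.$$

Let $\mathcal H$ increase to a countable dense family, and then let $T\to\infty$. ∎

## V. Scheduling Policy with Matching Inner Bound

**Theorem 2.** *In the model of Section II,*

$$\lim_{L\to\infty}L\cdot\mathrm{Out}^*=\lim_{L\to\infty}L\cdot\mathrm{Out}^\circ=\Lambda^*.$$

Knowledge of the future thus has no value to leading order. By Lemma 1, the limit depends on the channels only through $\{(m_S,v_S^2)\}$. When $K=1$, it agrees with (3).

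We prove the theorem by constructing a policy. The analysis uses the deficit $d_n(t)=\mu_nt-\sum_{s\le t}Z_n(s)$.

**Lemma 3.** *Let $Q$ be nondecreasing with $Q(0)=0$. If*

$$d_n(t)-d_n(s)\le\ell_n-2+Q(t)-Q(s)\quad\text{for all }s<t,$$

*then client $n$ drops at most $Q(T)$ packets by time $T$.*

*Proof.* By the deficiency form of Hall's theorem, the number of drops is the largest excess of a set of packets over the number of slots given to $n$ in their windows. The union of these windows consists of disjoint maximal intervals $(s,t]\subseteq(0,T]$. By (2), each contributes at most $d_n(t)-d_n(s)-\ell_n+2\le Q(t)-Q(s)$. ∎

### A. The Policy

In this section, constants may depend on the network and on $b$, but not on $L$.

*Nomination.* By (1) and max-flow min-cut, there is a randomized rule that sees only the current ON set and nominates an ON client, choosing $n$ with stationary probability $\mu_n$. A set $S$ is tight exactly when, almost surely, the nominee lies in $S$ whenever $X_S=1$.

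Draw an arc $n\to u$ if, with positive probability, $n$ is nominated while $u\ne n$ is ON. A set that no arc enters is tight. Max-flow min-cut and removal of cycles therefore give the following fact.

> **(F)** If $e([N])=0$ and $e(S_k)\le0$ for all $k$, then some nonnegative flow on the arcs has net inflow $e_n$ at each client $n$ and is at most $\|e\|_1$ on each arc.

*Targets.* Use frames of $F=\lceil\sqrt L\rceil$ slots, and put $L'=L-L^{3/4}$. Let $g_n(i)$ be $\mu_nF$ minus the number of nominations of $n$ in frame $i$. Then

$$U_k(i):=\sum_{n\in S_k}g_n(i)=\sum_{t\in\text{frame }i}\big(m_{S_k}-X_{S_k}(t)\big).$$

Starting from $H_k(0)=0$, the AP computes, for $0\le k\le K$,

$$H_k(i)=\max_{0\le j\le K}\Big\{H_j(i-1)+U_j(i)-\frac{L'}2|x_j-x_k|\Big\}.\tag{4}$$

The triangle inequality gives $|H_k(i)-H_j(i)|\le L'|x_k-x_j|/2$. Consequently,

$$r_k(i):=H_k(i)-H_k(i-1)-U_k(i)\in[0,\,2\|g(i)\|_1].$$

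The target deficit of a client $n\in S_k\setminus S_{k-1}$ is

$$\theta_n(i):=\frac{b_n}{a_k}\big(H_k(i)-H_{k-1}(i)\big),\qquad\text{so}\qquad|\theta_n(i)|\le\frac{L'b_n}2.$$

*Corrections.* Number the clients so that $1\in S_1$ and $N\notin S_{K-1}$. Define

$$e_n(i)=g_n(i)-\theta_n(i)+\theta_n(i-1)-r_0(i)\mathbf 1_{\{n=1\}}+r_K(i)\mathbf 1_{\{n=N\}}.\tag{5}$$

This vector sums to $-r_k(i)\le0$ over $S_k$ for $1\le k<K$, and to zero over $[N]$. By (F), it is realized by a flow that is $O(\|g(i)\|_1)$ on each arc.

At the start of frame $i+1$, each arc receives as many *requests* as the increase in the integer part of its cumulative flow. In every slot, the AP draws an arc $n\to u$ uniformly at random. If $n$ is nominated, $u$ is ON, and this arc has a request, the AP serves $u$ and removes one request. Otherwise it serves the nominee. Requests left at the end of the frame are cancelled. When $N=1$, there are no arcs and no corrections.

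### B. Proof of Theorem 2

*Cancellations are rare.* Each arc is usable in a fixed positive fraction of slots on average, and $g(i)$ has mean zero. By the Chernoff bound for finite Markov chains, a frame has a cancellation with probability $e^{-\Omega(F)}$. A frame has $O(F)$ requests, so the expected number of cancellations per slot is $o(1/L)$.

*Drops are bounded by $H_0$.* Let $\kappa_n^+(i)$ and $\kappa_n^-(i)$ count the requests into and out of $n$ that are cancelled by the end of frame $i$. Sum (5) over frames, noting that $\sum_{j\le i}r_0(j)=H_0(i)$. Every term below changes by $O(F)$ per frame. So, for $t$ in frame $i$,

$$d_n(t)=\theta_n(i)+\mathbf 1_{\{n=1\}}H_0(i)+\kappa_n^+(i)-\mathbf 1_{\{n=N\}}\sum_{j\le i}r_K(j)-\kappa_n^-(i)+O(F).$$

For large $L$, we have $L'b_n+O(F)\le\ell_n-2$. Lemma 3 then applies with $Q=\mathbf 1_{\{n=1\}}H_0+\kappa_n^+$. The total number of drops by the end of frame $i$ is thus at most $H_0(i)$ plus the number of cancellations.

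*The growth of $H_0$.* Let $W_k^L(t)$ be the linear interpolation of $\frac1{L'}\sum_{s\le L'^2t}(m_{S_k}-X_{S_k}(s))$, and put $B^L_k=W^L_k-W^L_{k-1}$. Unrolling (4) shows that $H_0(i)/L'$ is the maximum of gain minus cost for $B^L$, over paths that are constant on frames and whose first jump is free.

Fix $T$, and cut these paths into blocks of $\lfloor TL'^2/F\rfloor$ frames. Each cut costs at most $x_K$. By stationarity,

$$\limsup_{L\to\infty}L\cdot\mathrm{Out}^*\le\limsup_{L\to\infty}\frac{E\Phi_T(B^L,a)+x_K}T.\tag{6}$$

The functional $\Phi_T(\cdot,a)$ is convex and lower semicontinuous on the Banach space $C([0,T],\mathbb R^K)$. It is finite, because a continuous function has boundedly many disjoint increments exceeding $a_k$. It is therefore continuous, and $\Phi_T(B^L,a)$ converges in law to $\Phi_T(B,a)$.

It remains to check uniform integrability. Since $y-a_k\le|y|^3/a_k^2$,

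$$\Phi_T(B^L,a)\le T\sum_k\|B_k^L\|_{1/3}^3/a_k^2,$$

where $\|\cdot\|_{1/3}$ is the Hölder seminorm on $[0,T]$. The standard moment bound for finite Markov chains gives $E|B^L(t)-B^L(s)|^8=O(|t-s|^4)$, uniformly in $L$. By Kolmogorov's criterion, the seminorms have bounded eighth moments. Hence $E\Phi_T(B^L,a)\to E\Phi_T(B,a)$.

Let $T\to\infty$ in (6) and apply Theorem 1. ∎

## VI. Accuracy of the Second-Order Formula

From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 3.** *For every network in the model of Section II, with $K\le N$ nonempty tight sets,*

$$\Gamma\le\Lambda^*\le C\,\Gamma\log^{3/2}(K+1).$$

The factor does not depend on the rates, the proportions between the deadlines, or the channel memory. For cells of comparable lengths, it follows from a known planar estimate. The main work is to remove the dependence on the ratios between lengths.

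Let $\lambda(a)$ be the rate of a system with independent cells and $\operatorname{Var}B_k(1)=a_k$. It is unchanged when $a$ is multiplied by a constant. Let $\lambda_K$ be its supremum over systems with at most $K$ cells. Lemma 2 gives $\lambda_K\le K/2$.

### A. Cells of Comparable Lengths

We use the Gaussian form of the Leighton–Shor bound stated by Ding and Wirth [7, Proposition 2.2], who attribute it to [6]. Let $\zeta_z$, $z\in\mathbb Z^2$, be i.i.d. standard normal, and let $\partial A$ denote the edge boundary of $A$. For $R\ge2$ and $u>0$,

$$P\Big(\max_A\frac{\sum_{z\in A}\zeta_z}{|\partial A|}>C\log^{3/4}R+u\Big)\le e^{-u^2/2},\tag{7}$$

where $A$ ranges over the simply connected subsets of $[-R,R]^2\cap\mathbb Z^2$.

**Lemma 4.** *If $R\ge2$ and $a_k\ge x_K/R$ for all $k$, then $\lambda(a)\le C\log^{3/2}R$.*

*Proof.* Scale so that $x_K=R$, and let $a'_k=\lceil a_k\rceil\le2a_k$. Lemma 2(c) and (d) give $\lambda(a)\le2\lambda(a')$. Dividing these cells into independent unit cells only adds paths, and produces at most $2R$ cells. It therefore suffices to treat $R$ unit cells.

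Let $\tau=c\log^{-3/2}R\le1$ and $T=R\tau$. Let $\bar B$ interpolate $B$ linearly between multiples of $\tau$. Write $\sqrt\tau\,\zeta_{(k,i)}$ for the $i$-th grid increment of $B_k$.

Apply (7) with $u=3\sqrt{\log R}$. Also, a Brownian bridge of duration $\tau$ leaves $[-1/4,1/4]$ with probability at most $2e^{-1/(8\tau)}$. For small $c$, with probability at least $1-R^{-2}$, we therefore have both

$$\sqrt\tau\sum_{z\in A}\zeta_z\le\frac{|\partial A|}4\ \text{ for all simply connected }A\subseteq[R]^2,\qquad \max_k\|B_k-\bar B_k\|_\infty\le\frac14.$$

On this event, $\Phi_T(B-\bar B,\frac12)=0$.

For $\bar B$, paths that jump only at grid times suffice. Indeed, sampling a path at a common uniform offset in every step preserves its mean gain and does not increase its cost. For a grid path with values $h_i$, the set $A=\{(k,i):1\le k\le h_i\}$ has simply connected components, and $|\partial A|\le\mathrm{TV}(h)+2R$. Thus $\Phi_T(\bar B,\frac12)\le R/2$, and so $\Phi_T(B,1)\le R/2$ on this event.

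Lemma 2(a) gives $\|\Phi_T(B,1)\|_2\le2R^2$. The complementary event therefore contributes at most $2R$ to the expectation. By Lemma 2(b), the rate is at most $4R/T=4/\tau$. ∎

### B. Joining Segments

The next lemma joins systems whose total noise is zero. Its leading coefficient must be close to one for the induction that follows.

**Lemma 5.** *Suppose a system with positive cell lengths consists of at most $P$ consecutive segments. Each segment has at most $M$ cells and has rate at most $\Lambda_0$ on its own. In a segment with $m$ cells, let $V_j$ and $y_j$ be the partial sums of the noises and lengths, and suppose that*

$$\operatorname{Var}V_j(1)\le12\min\{y_j,\,y_m-y_j\},\qquad0\le j\le m.\tag{8}$$

*Then the system has rate at most $1.02\,\Lambda_0+C\log(2PM)$.*

*Proof.* By (8), $W_k\equiv0$ at the endpoints of the segments. A path thus gains only during *excursions*, the maximal time intervals that it spends strictly inside one segment. Split each jump at the endpoints that it passes. Every excursion then enters from an endpoint of its segment and exits to one. The value of the path, meaning gain minus cost, is at most the sum of the values of its excursions.

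If the entry and exit differ, give the excursion the radius $r=y_m$. Otherwise, let $r$ be the largest distance from the entry that it reaches. Its cost is at least $r/2$. Its *type* consists of its segment, entry, exit and radius. There are at most $4PM$ types.

Put $\eta=1/200$ and $\Lambda_1=\Lambda_0/(1-\eta)$. Fix a type and a time interval $I$. Consider the step functions on $I$ that go from the entry to the exit, staying in the segment and within distance $r$ of the entry. Let $Y$ be the supremum of gain minus $(1-\eta)$ times cost over them. We claim that

$$EY\le\Lambda_1|I|.$$

Time reversal preserves the law of Brownian increments, so the reversed family has the same expected supremum. Alternate the two families over $2p$ consecutive intervals of length $|I|$. Lemma 2(b) and (c) give $2p\,EY\le2p|I|\Lambda_1+y_m$. Letting $p\to\infty$ proves the claim.

Now take an excursion of duration $s\in[\tau,2\tau)$, where $\tau=2^i$ and $i\in\mathbb Z$. Let $I$ be the smallest interval that contains it and has endpoints in $\eta\tau\mathbb Z$. Then $|I|\le(1+2\eta)s\le3\tau$. The excursion fills more than half of $I$, so no two excursions share the same pair $(\tau,I)$.

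Waiting at an endpoint is free, so the value of the excursion is at most $Y-\eta r/2$. For any $J\ge1$, this is at most

$$\big((1+2\eta)\Lambda_1+J\big)s+(Y-EY-u)^+,\qquad u:=\eta r/2+J\tau.$$

By (8), the gains that define $Y$ have variance at most $\sigma^2=36r\tau$. With $z=J\tau/r$, concentration gives

$$E(Y-EY-u)^+\le\frac{\sigma^2}ue^{-u^2/(2\sigma^2)}\le C\tau\,e^{-cJ(1+z+1/z)}.$$

For each type and each $\tau\le T$, there are at most $CT/\tau$ possible intervals $I$. As $\tau$ varies, $z$ runs through a geometric progression with ratio two, so $\sum_\tau e^{-c(z+1/z)}\le C$. The durations of the excursions add up to at most $T$. Therefore

$$\frac{E\Phi_T}T\le\frac{1+2\eta}{1-\eta}\Lambda_0+J+CPMe^{-cJ}.$$

Take $J$ to be a large constant times $\log(2PM)$. ∎

### C. Cells of Arbitrary Lengths

**Lemma 6.** $\lambda_K\le C\log^{3/2}(K+1)$.

*Proof.* We first prove that

$$\lambda_{PM}\le4\lambda_P+1.02\,\lambda_M+C\log^{3/2}(2PM).\tag{9}$$

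Divide the cells into at most $P$ segments of at most $M$ cells. Consider a segment with total length $A$ and total noise $\hat B$. Call a cell *large* if $a_k\ge A/(2M)$, and *small* otherwise. The large cells have total length $A'\ge A/2$. Let $\phi_k=a_k/A'$ for large cells and $\phi_k=0$ for small cells, so that $\phi_kA\le2a_k$. Write

$$(B_k,a_k)=\Big(\phi_k\hat B,\ \frac{\phi_kA}4\Big)+\Big(B_k-\phi_k\hat B,\ a_k-\frac{\phi_kA}4\Big).$$

Taken over all segments, the first terms form a proportional splitting of the independent cells $(\hat B,A/4)$. By Lemma 2(c) and (e), their rate is at most $4\lambda_P$.

The second terms have lengths at least $a_k/2$, and their noises sum to zero in each segment. For any set $E$ of cells in the segment,

$$\operatorname{Var}\sum_{k\in E}(B_k-\phi_k\hat B)(1)\le2a(E)+2\phi(E)^2A\le6a(E).$$

Applying this to initial and final sets of cells proves (8).

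Within one segment, the rate of the second terms is at most the sum of the rates of three systems.

- The small cells $(B_k,a_k)$ have rate at most $\lambda_M$.
- The large cells $(B_k,a_k/4)$ have rate at most $C\log^{3/2}(2M)$, by Lemma 4.
- The large cells $(-\phi_k\hat B,a_k/4)$ are a proportional splitting of $(-\hat B,A'/4)$, so their rate is $2A/A'\le4$.

Lemma 5 and subadditivity now give (9).

Put $u_i=\lambda_{2^i}$ and $j=\lfloor i/16\rfloor$. Then (9) gives $u_i\le4u_j+1.02u_{i-j}+Ci^{3/2}$. Moreover,

$$4(1/16)^{3/2}+1.02\,(15/16)^{3/2}<0.99.$$

Hence $4j^{3/2}+1.02(i-j)^{3/2}\le0.99\,i^{3/2}$ for all large $i$. Since $u_i\le2^i$ covers the initial values, induction yields $u_i\le C'i^{3/2}$ for all $i\ge1$. The lemma follows because $\lambda_K$ is nondecreasing. ∎

*Proof of Theorem 3.* Restrict the paths to the values $j$ and $k$ on $(0,T]$. This leaves the one-cell problem $(W_k-W_j,\,x_k-x_j)$, up to a mean-zero term and a bounded cost. Lemma 2(a) gives $\Lambda^*\ge\Gamma$.

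For the upper bound, $v_{jk}^2\le2\Gamma(x_k-x_j)$ for all $j<k$. Lemma 2(c) and (d) give $\Lambda^*\le2\Gamma\lambda(a)$, and Lemma 6 applies. ∎

## VII. Tightness on the Staircase Network

**Theorem 4.** *For every $N\ge2$, the staircase network has $\Lambda^*\ge c\,\Gamma\log^{3/2}N$. Moreover, if $L$ is sufficiently large in terms of $N$, and $0\le\delta\le c/(N^2L)$, then the following hold in the $\delta$-staircase.*

- *(a) $c\log^{3/2}N\le\mathrm{Out}^\circ/\mathrm{Out}^{\rm SO}\le\mathrm{Out}^*/\mathrm{Out}^{\rm SO}\le C\log^{3/2}N$.*
- *(b) Every policy with $\frac1T\sum_{t\le T}Z_n(t)\to\mu_n$ almost surely for all $n$ has $\mathrm{Out}\ge(2N-2)\,\mathrm{Out}^{\rm SO}$.*

For $\delta>0$, VWD with target means $\mu_n=1/w_n$ is covered by (b), by [1, Theorem 3]. The order of limits matters. If $\delta>0$ is fixed and $L\to\infty$, Theorem 2 recovers (3). Theorem 4 shows that no deadline makes (3) uniformly accurate over the interior, once $N$ is large.

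The proof adapts the triangle construction of Shor [4]. A Gaussian comparison handles the overlaps between triangles.

**Lemma 7.** *A system of $N\ge2$ independent unit cells has $\lambda(1,\dots,1)\ge c\log^{3/2}N$.*

*Proof.* The rate is at least $1/2$, so we may assume that $N\ge12$. Set

$$D=\lfloor\log_4(N/3)\rfloor,\qquad s=\frac D{256\pi},\qquad T=\frac N{2s}.$$

Repeatedly divide $[0,T]$ into four equal parts, producing a tree of intervals with levels $0,\dots,D-1$. For an interval $I$ in this tree, let $\Delta_I$ be the tent function on $I$ with slopes $\pm s$. Its area is $\alpha_I=s|I|^2/4$. The tents of its strict descendants have total area at most $\alpha_I/3$.

For signs $\varepsilon=(\varepsilon_I)$, define

$$f_\varepsilon=\frac N2+\sum_I\varepsilon_I\Delta_I,\qquad h_\varepsilon=\lfloor f_\varepsilon\rfloor\ \text{ on }(0,T].$$

Since $|f_\varepsilon-N/2|\le N/3$, this is a path.

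*Cost.* The derivatives of the tents are orthogonal. Hence $\int_0^T(f'_\varepsilon)^2=s^2DT$, and so $\int_0^T|f_\varepsilon'|\le N\sqrt D/2$. Rounding adds at most one to the variation on each of the at most $N/6$ linear pieces. The first and last jumps add at most $N$ together. Thus, for every $\varepsilon$,

$$\operatorname{cost}(h_\varepsilon)\le N\sqrt D=2sT\sqrt D.$$

*Gain.* Call $I$ a *first disagreement* of $\varepsilon$ and $\varepsilon'$ if they differ at $I$ but at none of its strict ancestors. These intervals have disjoint interiors. Since $s|I|\ge6$, we have $|I|\le2\alpha_I/3$. Summing over first disagreements,

$$\operatorname{Var}\big(G(h_\varepsilon)-G(h_{\varepsilon'})\big)=\int_0^T|h_\varepsilon-h_{\varepsilon'}|\ge\sum_I\Big(2\alpha_I-\frac23\alpha_I-|I|\Big)\ge\frac23\sum_I\alpha_I.\tag{10}$$

Let $\varepsilon[I]$ list the signs of $I$ and its ancestors. With independent standard normal variables $\zeta$, define

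$$Y_\varepsilon=\frac12\sum_I\sqrt{\alpha_I}\,\zeta_{I,\varepsilon[I]},$$

where the sum is over the whole tree. A term differs between $Y_\varepsilon$ and $Y_{\varepsilon'}$ only at or below a first disagreement. So $\operatorname{Var}(Y_\varepsilon-Y_{\varepsilon'})$ is at most the right side of (10).

Choose the signs from the root downward, each time taking the larger of two fresh normal variables. That maximum has mean $1/\sqrt\pi$. By Sudakov–Fernique,

$$E\max_\varepsilon G(h_\varepsilon)\ge E\max_\varepsilon Y_\varepsilon\ge\frac1{2\sqrt\pi}\sum_I\sqrt{\alpha_I}=\frac{DT\sqrt s}{4\sqrt\pi}.$$

By Lemma 2(b), the rate is at least

$$\frac{D\sqrt s}{4\sqrt\pi}-2s\sqrt D=\frac{D^{3/2}}{128\pi}.\qquad∎$$

*Proof of Theorem 4.* First let $\delta=0$. Then $x_k=k$, and $v_{jk}^2=p(1-p)$ with $p=(k-j)/(2N)\le1/2$. Hence $\Gamma\le1/(4N)$ and $v_{jk}^2\ge(k-j)/(4N)$. Lemmas 2 and 7 and Theorem 3 give

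$$\frac{c\log^{3/2}N}{4N}\le\Lambda^*\le\frac{C\log^{3/2}N}{4N}.$$

This proves the first claim. With Theorem 2, it also proves (a) for $\delta=0$.

For $\delta>0$, each ON probability changes by at most $C\delta/N$. The two networks can therefore be coupled slot by slot so that they differ with probability at most $C\delta$. A policy in either network can simulate the other and lose at most one packet per disagreement. This simulation preserves causality. Both optima thus change by at most $C\delta$, which proves (a) when $\delta\le c/(N^2L)$ with $c$ small.

For (b), the variable $X_{[k]}(t)-\sum_{n\le k}Z_n(t)$ takes values in $\{0,1\}$ and has time average $m_{[k]}-k/(2N)\le C\delta$. When it vanishes for every $k$, the slot goes to the ON client with the lowest index. The policy therefore agrees with strict priority on the coupled network with $\delta=0$, except in a fraction $CN\delta$ of the slots.

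Under strict priority, each client receives i.i.d. slots with probability $1/(2N)$. Applying Theorem 1 to a single client gives

$$\mathrm{Out}\ge\frac N{2L}\cdot\frac1{2N}\Big(1-\frac1{2N}\Big)-o(1/L)-CN\delta=\big(2N-1-o(1)-8CN^2L\delta\big)\,\mathrm{Out}^{\rm SO}.$$

This proves (b). ∎

Independence is needed for the logarithmic bound. Suppose that, independently in each slot, at most one client is ON, each with probability $1/(2N)$. The formula for every band is then at most $1/(4NL)$. The AP has no choices to make, and its outage rate is asymptotic to $(2N-1)/(8NL)$.

## VIII. Related Works

The closest works are [1] and Hsieh, Liu and Hou [2]. The latter derives the pooled-buffer trade-off by Brownian approximation, for links with a common success probability where any client can be scheduled in any slot. The case $K=1$ of Theorem 2 confirms that formula for ON-OFF channels. Heavy-traffic losses at a single server are analyzed by Kruk et al. [10] for deadlines and by Atar and Shifrin [11] for finite buffers. In these works, one workload process determines the loss. Here there is one such process for each tight set.

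The exponent 3/4 in planar matching is due to Shor [4], Leighton and Shor [5], and Rhee and Talagrand [8]. Talagrand [6] and Ding and Wirth [7] give the treatment used here. Versions with finitely many equally likely item sizes arise in bin packing [12]. Lemmas 4 and 7 transfer this known phenomenon to our path problem. Lemma 6 goes further, since its bound depends on the number of cells and not on the ratios of their lengths. We have not found it in the literature.

Recursion (4) is the work-function recursion for metrical task systems [13]. Similar max-plus recursions describe tandem queues with blocking [14]. Following a Brownian solution frame by frame is the discrete-review idea of Harrison [15].

## IX. Conclusion

For independent finite-state Markov ON-OFF channels in heavy traffic, we determined the minimum total outage rate to leading order as the deadlines grow proportionally, and attained it with a causal policy. The second-order formula for the worst band is accurate within a factor O(log^{3/2} N), and the staircase network shows that this order is exact. On that network and sufficiently near it, policies that preserve the mean rates lose a factor Ω(N).

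These results concern the unweighted total outage of a fixed network with long deadlines. They do not cover weighted objectives, or deadlines that stay fixed as N grows.
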